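# RELAY Attention: The Sharpness Threshold for Linear-Size Attention Circuits Is $\sqrt{\log N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-time attention becomes expensive when attention is sharp. RACE Attention uses $2^P$ buckets per table for the $P$-th power of the angular similarity, and low-rank approximations of softmax pay a similar price when the product of query and key norms is bounded by $P$. We show that long contexts remove most of this cost. Write $\xi=P^2/\log N$, where $N$ is the sequence length. For both kernels we introduce RELAY Attention, which approximates each row of the attention matrix to expected $\ell_1$ error $\varepsilon$ in expected time $O(NdP^2\varepsilon^{-2}e^{O(\xi)})$. It works in every dimension $d$ and needs no lower bound on the row sums. It acts on the values as a nonnegative linear circuit with $O((1+\xi/\varepsilon^2)\,e^{O(\xi)})$ wires per token.

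We prove unconditionally that each of these two factors is needed, in the worst case over inputs and dimension. For $P/\sqrt N\le\varepsilon\le1/600$, every real linear circuit needs $\Omega(1+\xi/\varepsilon^2)$ wires per token. For $P\le\log N$ and $\varepsilon\le1/600$, every nonnegative circuit needs $\Omega(e^{\Omega(\xi)})$. Hence, at any fixed small error, attention has linear circuits of size $O(N)$ if and only if $P=O(\sqrt{\log N})$. The same bounds hold under a causal mask when $\varepsilon\ge N^{-1/20}$, with a mild precision condition for the angular kernel.

## 1 Introduction

Exact attention [2] compares all $N^2$ query–key pairs, and this cost limits the context length of a Transformer. RACE Attention, introduced by Joshi et al. [1], avoids these comparisons. It raises the angular similarity to a power $P$, which makes it selective like softmax, and estimates the result with hash tables. Its running time is linear in $N$, but it is proportional to $2^P$. Its guarantee assumes that kernel row sums are of order $N$, and it does not cover causal masking.

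Joshi et al. ask for a rigorous account of the trade-off between efficiency and accuracy. Their construction suggests a precise version of that question: *how sharp can attention be before a constant amount of mixing per token stops being enough?* We answer it for angular and softmax attention.

**Feature Maps and Low-Rank Approximations:** RACE and Performer [4] factor attention through a bank of features. Any such factorization needs rank $2^{\Omega(P)}$ (Section 4), and Otsuka et al. [5] prove an exponential variance bound for unbiased random features. The algorithms of Alman and Song [6] and of Schröder and Mackey [7] reach very high accuracy in time $N^{1+o(1)}$ when the dimension and the entries are small. They are also low-rank, so the same barrier applies. YOSO [3] touches only one bucket per table, but orthogonal tokens collide in only a $2^{-P}$ fraction of its tables.

**Density Estimation and Hardness:** Hashing estimates a kernel density $\mu$ in time polynomial in $1/\mu$ [9]. For the Gaussian kernel the exponent $0.173$ is known [10], and it has been applied to attention [11]. Trading space for query time, as in near neighbor search [12], has been reported to lower the exponent to about $0.05$ [13]. Since $\mu$ can be $e^{-\Theta(P)}$, these costs remain exponential in $P$. Indyk et al. [14] multiply kernel matrices by arbitrary vectors in subquadratic time under a sparsity assumption. On the negative side, the Strong Exponential Time Hypothesis forces nearly quadratic time once $P/\log N$ is a large constant [6], even at constant error [8]. These hardness results give no bound at smaller sharpness.

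**Key Idea:** A hash table with $P$ bits estimates the $P$-th power of a similarity by testing whether all $P$ bits agree. Suppose we draw $m\gg P$ bits and average this test over all $\binom mP$ subsets. The estimate is still unbiased. For orthogonal tokens, its relative variance falls from $2^P-1$ to at most $e^{P^2/m}-1$.

This average depends only on the two $m$-bit codes. If $m$ is a small multiple of $\log N$, there are far fewer codes than tokens. We can therefore afford to relay a weighted summary from every key bucket to every query bucket, while each token still writes once and reads once per table. Longer contexts permit longer codes, so the number of tables that we need *decreases* with $N$.

Several ingredients are classical. The average is a U-statistic [20]. Reusing a pool of hash functions across tables appears in [16, 17], table lookup on short random codes in [15], and attention over quantized queries or keys in [18, 19]. Our lower bounds build on sign-pattern counting [26] and on the method of Nechiporuk, Mehlhorn and Pippenger for monotone circuits (see [25]). Our contributions are as follows.

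**I. Sharp attention in near-linear time:** For fixed $\varepsilon$, the time per token is $d\cdot\mathrm{polylog}\,N$ up to $P=O(\sqrt{\log N\log\log N})$. A cost of $2^{\Omega(P)}$ permits only $P=O(\log\log N)$. The guarantee covers all value matrices at once (Theorem 1).

**II. Causal attention at the same cost:** Masking costs only a constant factor, provided $\varepsilon\ge N^{-1/20}$ and, for the angular kernel, the inputs have bounded precision (Theorem 2).

**III. Optimality among all linear circuits:** For $P=O(\sqrt{\log N})$ and $P/\sqrt N\le\varepsilon\le1/600$, the worst-case number of wires per token is $\Theta(1+P^2/(\varepsilon^2\log N))$ (Theorem 3 and Corollary 5).

**IV. The cost beyond the threshold:** For nonnegative circuits and $P\le\log N$, the factor $e^{\Theta(P^2/\log N)}$ is optimal up to the constant in the exponent (Theorem 4).

The results are asymptotic. The constants in our proofs are large, and we report no experiments.

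## 2 Background

### 2.1 Similarity Attention and Hashing

Let $Q,K,V\in\mathbb R^{N\times d}$, and let $P\ge1$ be an integer, called the *sharpness*. We consider two base similarities:

$$\kappa(q,k)=1-\frac{\arccos(q^\top k)}{\pi}\quad(\|q\|=\|k\|=1),\qquad\qquad \kappa(q,k)=e^{q^\top k}\quad(\|q\|,\|k\|\le1).$$

Put $\kappa_{ij}=\kappa(Q_i,K_j)$ and $S_{ij}=\kappa_{ij}^P$. The attention matrix $A$ is $S$ with each row scaled to sum to one, and the output is $O=AV$. Under a causal mask, the entries with $j>i$ are first set to zero. We exclude inputs with a zero row, for which attention is undefined.

The first similarity gives the angular attention of [1, 3]. The second gives softmax attention: after rescaling, the usual formula has sharpness $\lceil\max_i\|Q_i\|\max_j\|K_j\|/\sqrt d\,\rceil$.

For $g\sim\mathcal N(0,I_d)$, the SimHash bits $\operatorname{sign}(g^\top q)$ and $\operatorname{sign}(g^\top k)$ agree with probability equal to the angular similarity [21]. A RACE sketch [22] concatenates $P$ such bits and stores one sum per bucket.

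### 2.2 Linear Circuits

Once $Q$ and $K$ are fixed, attention is a linear map applied to each column of $V$. A *linear circuit* is a directed acyclic multigraph with $N$ input nodes, which have no incoming wires, and $N$ other nodes called outputs, which have no outgoing wires. Each wire carries a real weight. Each non-input node computes the weighted sum of its predecessors. The circuit computes a matrix $\widehat A$, and its *error* is

$$\frac1N\sum_{i=1}^N\|\widehat A_i-A_i\|_1 .$$

The $\ell_1$ norm controls every value matrix at once, because $\|(\widehat AV)_i-O_i\|\le\|\widehat A_i-A_i\|_1\max_j\|V_j\|$.

The graph and its weights may depend arbitrarily on $Q$ and $K$. The model thus contains feature maps, sparse, clustered and hierarchical attention, and their sums and compositions. Normalization is absorbed into the wires entering the outputs.

Let $T(N,P,\varepsilon)$ be the least $t$ such that every input, in every dimension, has a circuit with at most $tN$ wires and error at most $\varepsilon$. Define $T_+\ge T$ in the same way with nonnegative weights. Logarithms are natural, $N\ge2$, and $c,C$ denote positive absolute constants. We keep the notation $\xi=P^2/\log N$.

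## 3 Introducing RELAY Attention

> **Algorithm 1: RELAY Attention (non-causal)**
>
> **Input:** $Q,K,V$; sharpness $P$; code length $m\ge P$; number of tables $L$.
>
> Set all $(\mathrm{Num}_i,\mathrm{Den}_i)$ to zero. Repeat steps 1–5 independently $L$ times.
>
> 1. Make $m$ independent draws (Section 3.1). The *code* of a query or key is its type together with its $m$ symbols. Bucket the queries by code, and likewise the keys.
> 2. For each occupied query bucket $a$ and key bucket $b$, let $x_1,\dots,x_m$ be their scores in the $m$ draws, and set
> $$U_{ab}=\binom mP^{-1}\sum_{I\subseteq[m],\,|I|=P}\ \prod_{t\in I}x_t .$$
> 3. **Write:** $B_b=\sum_{j\in b}(V_j,1)$.
> 4. **Relay:** $B'_a=\sum_bU_{ab}B_b$.
> 5. **Read:** for each $a$ and each $i\in a$, add $B'_a/L$ to $(\mathrm{Num}_i,\mathrm{Den}_i)$.
>
> **Output:** $\widehat O_i=\mathrm{Num}_i/\mathrm{Den}_i$, or $0$ if $\mathrm{Den}_i=0$.

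### 3.1 Similarities that Can Be Read from Short Symbols

Every query and key has a deterministic *type*. A random *draw* gives each of them a positive integer *symbol*. It also gives each query–key pair a *score* $x_{ij}\ge0$, which can be computed in constant time from the draw, the two types and the two symbols. We want $\mathbb Ex_{ij}=\kappa_{ij}$, with small symbols.

**Softmax:** There is only one type. We round the positive features of Performer [4]. Draw $g\sim\mathcal N(0,I_d)$ and $u,u'$ uniform on $[0,1)$, all independent. With $\phi(z)=e^{g^\top z-\|z\|^2/2}$, set

$$x_{ij}=\lfloor\phi(Q_i)+u\rfloor\cdot\lfloor\phi(K_j)+u'\rfloor. \tag{1}$$

The symbols are the two factors, each increased by one.

**Angular:** SimHash bits suffice when row sums are large. They fail when all keys lie close to $y_i:=-Q_i$. We treat both cases together through the identity

$$\kappa_{ij}=\tfrac12\|y_i-K_j\|\cdot p(\kappa_{ij}),\qquad p(t)=\frac{t}{\sin(\pi t/2)}=\frac2\pi\prod_{r\ge1}\Big(1-\frac{t^2}{4r^2}\Big)^{-1}, \tag{2}$$

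which holds because $\|Q_i+K_j\|=2\sin(\pi\kappa_{ij}/2)$.

The factor $p$ is the collision probability of a single random bit. The product formula shows that $p(t)=\sum_rp_rt^r$ with nonnegative, geometrically decaying coefficients. Moreover $\sum_rp_r=1$ and $p_0=2/\pi>1/2$. With probability $2p_0-1$, let $\mathrm{bit}(\cdot)$ be constant. With probability $2p_r$, for $r\ge1$, let it be the parity of a uniformly random subset of $r$ independent SimHash bits. Then

$$\Pr[\mathrm{bit}(Q_i)=\mathrm{bit}(K_j)]=2p_0-1+\sum_{r\ge1}p_r(1+\kappa_{ij}^r)=p(\kappa_{ij}). \tag{3}$$

For the distance factor we use randomly shifted grids [23], at a scale adapted to each token. Fix a center $\bar k$ in the unit ball and a smallest scale $h_0\in(0,2]$. For $z=y_i$ or $z=K_j$, the type $h(z)$ is the least integer power of two that is at least $\max\{\|z-\bar k\|,h_0\}$. Independently of the bit, draw $g\sim\mathcal N(0,I_d)$ and $u$ uniform on $[0,2)$. Put $n_h(z)=\lfloor(g^\top(z-\bar k)+u)/h\rfloor$ and

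$$x_{ij}=\sqrt{\pi/8}\;h\,|n_h(y_i)-n_h(K_j)|\cdot\mathbf 1\{\mathrm{bit}(Q_i)=\mathrm{bit}(K_j)\},\qquad h=\max\{h(y_i),h(K_j)\}. \tag{4}$$

A token's symbol encodes its bit and the integer $\nu=n_{h(z)}(z)-\lfloor u/h(z)\rfloor$ as a number between $1$ and $4|\nu|+2$. The grids are nested, so the type and symbol determine $n_h(z)$ for every power of two $h\ge h(z)$.

### 3.2 The Complete Algorithm

Let $\lambda=100$, and let $c_0$ be the absolute constant of Lemma 9. For a target error $\varepsilon$ we use

$$m=\min\{\lfloor c_0\log N\rfloor,\ \lceil P^2/\varepsilon^2\rceil\},\qquad v=e^{\lambda^2P^2/m}-1,\qquad L=\lceil64v/\varepsilon^2\rceil. \tag{5}$$

For the angular kernel, $\bar k$ is the mean of the keys, $\Delta=\max_j\|K_j-\bar k\|$, and $h_0=\Delta/(2N)$. A query with $\|y_i-\bar k\|>N^3\Delta$ is not hashed and receives the plain average of the values. If $\Delta=0$, every query receives this average.

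We compute attention exactly if $N$ is below an absolute constant, if $\varepsilon<1/N$, or if $P>c\log N$ for a small constant $c\le c_0$. In these cases exact computation already meets the bounds below.

**Computational Complexity:** Suppose a table has $R$ occupied codes. Hashing takes expected time $O(Nmd)$. Each $U_{ab}$ is a scaled elementary symmetric polynomial and takes time $O(mP)$ by dynamic programming. Steps 3–5 use at most $2N+R^2$ wires. We will show that $\mathbb ER^2=O(N^{1/4})$, so the relay is a lower-order cost.

### 3.3 Theoretical Analysis of Algorithm 1

In both theorems, $Q$ and $K$ are fixed before the random choices are made. The values may be chosen afterwards. Running times count real-arithmetic operations (Appendix A.1).

**Theorem 1.** *For either similarity, any $Q,K$, any $P\ge1$ and any $\varepsilon\in(0,1]$, Algorithm 1 with the settings of Section 3.2 returns $\widehat O=\widehat AV$, where*

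$$\mathbb E\|\widehat A_i-A_i\|_1^2\le\varepsilon^2\quad\text{for every }i.$$

*Its expected running time is $O(NdP^2\varepsilon^{-2}e^{C\xi})$. The matrix $\widehat A$ is computed by a nonnegative circuit with $O(N(1+\xi/\varepsilon^2)e^{C\xi})$ wires in expectation. In particular,*

$$T_+(N,P,\varepsilon)=O\big((1+\xi/\varepsilon^2)\,e^{C\xi}\big).$$

For $P\le\sqrt{\log N}$ the time is $O(NdP^2/\varepsilon^2)$. This is linear in $N$ and $d$, with no logarithmic factor, and polynomial in the sharpness.

For causal angular attention we need one condition.

**(A)** We are given $\delta\in(0,1]$ with $\log(1/\delta)\le N^{1/50}$ such that each $\|Q_i+K_j\|$ is either $0$ or at least $\delta$.

Condition (A) only limits precision. For normalized integer vectors with $w$-bit entries, one can take $\log(1/\delta)=O(w+\log d)$.

**Theorem 2.** *Let $N^{-1/20}\le\varepsilon\le1$, and assume (A) if the similarity is angular. Then Algorithm 2 in Appendix A.5 achieves the error, time and wire bounds of Theorem 1 for causal attention. Its $i$-th output depends on no token after position $i$.*

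This is a guarantee for a new causal estimator. We do not analyze the causal soft hash of [1].

**Remark (A simple special case):** One can also run Algorithm 1 with plain SimHash bits, taking agreement as the score. Then $U_{ab}=\binom r P/\binom mP$ when the codes agree in $r$ places. The relay is a convolution on the hypercube, and $m=P$ gives back the hard RACE sketch. By the proof of Lemma 8, an orthogonal pair has relative variance at most $(1+P/m)^P-1$. For $P=8$ this is $255$ at $m=8$ and less than $14$ at $m=20$.

## 4 Lower Bounds

The next two theorems hold for both similarities, with or without a causal mask. Their hard inputs satisfy (A). The proofs are in Appendix B.

**Can any circuit use fewer wires?** The first factor in Theorem 1 is needed at every depth and for all real weights.

**Theorem 3.** *For $P\ge1$ and $0<\varepsilon\le1/600$, there is an input of dimension $O(P^2/\varepsilon^2)$ for which every linear circuit with error at most $\varepsilon$ has*

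$$\Omega\Big(N+\frac{N\min\{P^2/\varepsilon^2,\,N\}}{\log N}\Big)$$

*wires.*

**Is the exponential factor needed?** It is, unless the circuit relies on heavy cancellation. Replace each weight by its absolute value, and let $M$ be the matrix that the new circuit computes. The *cancellation* of the original circuit is $\chi=\frac1N\sum_{ij}M_{ij}$. A nonnegative circuit with error $\varepsilon$ has $\chi\le1+\varepsilon$.

**Theorem 4.** *For $P\ge1$, there is an input of dimension $O(\log N)$ for which every linear circuit with error at most $1/600$ and cancellation $\chi$ has*

$$\Omega\big(N\chi^{-3}e^{c\min\{\xi,\,\log N\}}\big)$$

*wires.*

Combining Theorems 1–4 gives the answer to the question of Section 1.

**Corollary 5.** *Let $0<\varepsilon\le1/600$.*

1. *If $P=O(\sqrt{\log N})$ and $\varepsilon\ge P/\sqrt N$, then both $T$ and $T_+$ are $\Theta\big(1+P^2/(\varepsilon^2\log N)\big)$.*
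2. *For fixed $\varepsilon$, we have $T=O(1)$ if and only if $P=O(\sqrt{\log N})$.*
3. *For fixed $\varepsilon$, if $\xi\to\infty$ and $P\le\log N$, then $T_+=e^{\Theta(P^2/\log N)}$.*

*The same statements hold for causal attention when $\varepsilon\ge N^{-1/20}$ and angular inputs are restricted by (A).*

For example, at $P=b\log N$ with fixed $b\in(0,1]$ and fixed $\varepsilon$, optimal nonnegative circuits have size $N^{1+\Theta(b^2)}$.

**Could a low-rank method do as well?** No. Let $n=2^P$ divide $N$, and let $Q=K$ consist of equally many copies of $n$ orthonormal vectors. Each row of $A$ puts mass at least $1/2$ on its own class. Given $\widehat A$ with error at most $1/8$, average its rows and sum its columns within classes. At least $n/2$ rows of the resulting $n\times n$ matrix are within $\ell_1$ distance $1/4$ of their exact values. The principal submatrix on these rows has diagonal entries at least $1/4$ and spectral radius at most $5/4$. Its trace then forces $\operatorname{rank}\widehat A\ge2^P/10$.

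## 5 Conclusion

The cost of approximating attention by a nonnegative circuit is governed by $P^2/\log N$ rather than by $P$. Up to sharpness $O(\sqrt{\log N})$, and in the accuracy range of Corollary 5, relaying between hash buckets is optimal among all linear circuits. Beyond that point, it remains open whether unrestricted cancellation can remove the factor $e^{\Theta(\xi)}$, and whether the two factors in Theorem 1 must multiply. Our lower bounds do not apply to algorithms that only need to be accurate for one given $V$.

# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Setup and conventions

Real arithmetic, elementary functions, floors, and uniform or Gaussian samples have unit cost. Dictionary operations have unit expected cost per symbol. For a random variable $X$, write $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. Let $\sigma_{ij}^2=\operatorname{Var}x_{ij}$.

Exact attention uses at most $N^2$ wires and time $O(N^2d)$. If $P>c\log N$, then $e^{C\xi}\ge N$ for $C\ge c^{-2}$. If $\varepsilon<1/N$, then both $\xi/\varepsilon^2$ and $P^2/\varepsilon^2$ are at least $N$. These cases, and the case of bounded $N$, therefore satisfy the stated bounds. From now on, $N$ is large, $\varepsilon\ge1/N$, and $P\le c\log N$. In particular $P\le m$.

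### A.2 A single draw

We first check that scores are unbiased and that symbols are small.

**Lemma 6 (One draw).** *For both similarities, $\mathbb Ex_{ij}=\kappa_{ij}$. The $r$-th moment of every symbol is bounded by a constant depending only on $r$, and a draw takes expected time $O(d)$ per token. For softmax, $\sigma_{ij}\le\lambda\kappa_{ij}$. For the angular kernel,*

$$\sigma_{ij}\le4\max\{\|y_i-\bar k\|,\ \|K_j-\bar k\|,\ h_0\}.$$

*Proof.* For softmax, averaging (1) over $u,u'$ gives $\phi(Q_i)\phi(K_j)$, whose mean is $e^{Q_i^\top K_j}$. We have $\|\phi(z)\|_{L^r}\le e^{(r-1)/2}$, which bounds the moments of the symbols. By Cauchy–Schwarz, $\sigma_{ij}\le(e^{3/2}+1)^2<31$. This is less than $\lambda\kappa_{ij}$ because $\kappa_{ij}\ge1/e$.

For the angular kernel, $h\le2$ is a power of two, so $u/h$ is uniform on an interval of integer length. Hence

$$\mathbb E_u\,h|n_h(y_i)-n_h(K_j)|=|g^\top(y_i-K_j)|.$$

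The mean over $g$ is $\sqrt{2/\pi}\,\|y_i-K_j\|$. Equations (2)–(4) now give $\mathbb Ex_{ij}=\kappa_{ij}$.

Next, $x_{ij}\le\sqrt{\pi/8}\,(|g^\top(y_i-K_j)|+h)$ and $\|y_i-K_j\|\le2h$. Thus $\sigma_{ij}\le3\sqrt{\pi/8}\,h\le2h$, and $h$ is at most twice the maximum in the statement. The integer in a symbol satisfies $|\nu|\le1+|g^\top(z-\bar k)|/h(z)$, where the Gaussian term has variance at most one. Finally, the bit uses $O(1)$ hyperplanes in expectation because $p_r$ decays geometrically. ∎

An individual angular score may have large relative variance. We only need control over a whole row. Call a set $J$ of keys *balanced* for query $i$ if

$$\sum_{j\in J}\sigma_{ij}^P\le\lambda^P\sum_{j\in J}\kappa_{ij}^P.$$

For softmax, every set is balanced. The next lemma replaces the row-sum assumption of [1]. Its use of a mean and the triangle inequality follows sensitivity bounds for clustering [24].

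**Lemma 7 (Balance).** *For the angular kernel, let $\rho=\big(|J|^{-1}\sum_{j\in J}\|y_i-K_j\|^P\big)^{1/P}$. Suppose $h_0\le\rho$, and $\bar k$ is the mean of a subset of $J$ containing at least half of its keys. Then $\|y_i-\bar k\|\le2\rho$, and $J$ is balanced for $i$.*

*Proof.* By convexity, $\|y_i-\bar k\|\le\frac2{|J|}\sum_{j\in J}\|y_i-K_j\|\le2\rho$. Lemma 6 then gives $\sigma_{ij}\le4(\|y_i-K_j\|+2\rho)$. By Minkowski's inequality, $\sum_{j\in J}\sigma_{ij}^P\le|J|(12\rho)^P$. Equation (2) implies

$$\|y_i-K_j\|/\pi\le\kappa_{ij}\le\|y_i-K_j\|/2. \tag{6}$$

Therefore $\sum_{j\in J}\kappa_{ij}^P\ge|J|(\rho/\pi)^P$. The claim follows since $12\pi<\lambda$. ∎

### A.3 A single table

We now bound the variance of a table and the number of its buckets.

**Lemma 8 (Variance).** *Let $x_1,\dots,x_m\ge0$ be i.i.d. with mean $\kappa$ and variance $\sigma^2$. Let $U$ be as in step 2 of Algorithm 1 and $v$ as in (5). Then $\mathbb EU=\kappa^P$ and*

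$$\sqrt{\operatorname{Var}U}\le\sqrt v\,\big(\kappa^P+(\sigma/\lambda)^P\big).$$

*Proof.* The mean follows from independence. Let $I,I'$ be independent uniform $P$-subsets of $[m]$, and let $X=|I\cap I'|$. Then

$$\mathbb EU^2=\mathbb E\big[(\kappa^2+\sigma^2)^X\kappa^{2(P-X)}\big]=\sum_{r=0}^P\mathbb E\binom Xr\,\sigma^{2r}\kappa^{2(P-r)}.$$

A fixed $r$-subset of $I$ lies in $I'$ with probability at most $(P/m)^r$. Hence $\mathbb E\binom Xr\le\binom Pr(P/m)^r$. The term $r=0$ equals $(\mathbb EU)^2$. With $\tau=\max\{\kappa,\sigma/\lambda\}$, we obtain

$$\operatorname{Var}U\le\sum_{r=1}^P\binom Pr\Big(\frac{P\sigma^2}m\Big)^r\kappa^{2(P-r)}\le\tau^{2P}\big((1+\lambda^2P/m)^P-1\big)\le v\,\tau^{2P}.\qquad∎$$

**Lemma 9 (Few buckets).** *There is an absolute constant $c_0>0$ with the following property. Suppose at most $2n$ queries and keys have at most $n^{1/20}$ types, and $m\le2c_0\log n$. Then the number $R$ of occupied codes satisfies $\mathbb ER^2\le n^{1/4}+8$.*

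*Proof.* Let $C_0$ bound the $160$-th moment of a symbol. Choose $c_0$ so that $C_0^m\le n$ and $2^m\le n^{1/40}$. Call a code *short* if the product of its symbols is at most $n^{1/40}$.

By independence and Markov's inequality, a given token has a code that is not short with probability at most $C_0^mn^{-4}\le n^{-3}$. So all codes are short with probability at least $1-2n^{-2}$. The number of short codes of a given type is at most

$$\sum_{s_1,\dots,s_m\ge1}\frac{n^{1/20}}{(s_1\cdots s_m)^2}\le n^{1/20}\,2^m.$$

When all codes are short, it follows that $R\le n^{1/20+1/20+1/40}=n^{1/8}$. In every case $R\le2n$, so the remaining event contributes at most $8$ to $\mathbb ER^2$. ∎

### A.4 From kernel entries to attention rows

Let $\widehat S_{ij}$ be the average, over the $L$ tables, of the weight $U_{ab}$ between the buckets of query $i$ and key $j$.

**Lemma 10 (Row error).** *If $J$ is balanced for $i$ and $Z=\sum_{j\in J}S_{ij}$, then*

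$$\Big\|\sum_{j\in J}|\widehat S_{ij}-S_{ij}|\Big\|_{L^2}\le\varepsilon Z/4.$$

*Proof.* By Minkowski's inequality and Lemma 8, the left side is at most

$$\sqrt{v/L}\sum_{j\in J}\big(\kappa_{ij}^P+(\sigma_{ij}/\lambda)^P\big)\le2\sqrt{v/L}\,Z.$$

By (5), $\sqrt{v/L}\le\varepsilon/8$. ∎

Normalization costs at most a factor of two. For nonnegative vectors $a\ne0$ and $\widehat a$, inserting $\widehat a/\|a\|_1$ and applying the triangle inequality gives

$$\Big\|\frac{\widehat a}{\|\widehat a\|_1}-\frac a{\|a\|_1}\Big\|_1\le\frac{2\|\widehat a-a\|_1}{\|a\|_1}. \tag{7}$$

The bound also holds for $\widehat a=0$ if its normalization is taken to be zero.

**Proof of Theorem 1.** We begin with the special rules for the angular kernel. If $\Delta=0$, the output is exact. Suppose instead that $\Delta>0$ and $\|y_i-\bar k\|>N^3\Delta$. The numbers $\pi\kappa_{ij}$ are the spherical distances from $y_i$ to the keys. They are at least $(N^3-1)\Delta$ and differ by at most $\pi\Delta$. Hence $A_i$ is within $O(P/N^3)\le\varepsilon$ of the uniform row in $\ell_1$. All such rows together need $O(N)$ wires.

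The remaining tokens have $O(\log N)$ types. The keys have diameter at least $\Delta$, so some key is at distance at least $\Delta/2$ from $y_i$. Thus $\rho\ge\Delta/(2N)=h_0$ for $J=[N]$, and Lemma 7 applies.

For both similarities, then, $[N]$ is balanced for every hashed query. Lemma 10 and (7) give the error bound.

By Lemma 9 with $n=N$, each table has $O(N)$ wires and takes time $O(Nmd)$ in expectation. From (5), $P^2/m\le\varepsilon^2+2\xi/c_0$ and $m\le2P^2/\varepsilon^2$. Using $e^t-1\le te^t$, we get

$$L=O\big((1+\xi/\varepsilon^2)e^{C\xi}\big),\qquad Lm=O\big(P^2\varepsilon^{-2}e^{C\xi}\big). \tag{8}$$

This proves the wire and time bounds. To bound $T_+$, run the algorithm with target $\varepsilon/3$. By Markov's inequality, with probability at least $1/3$ its error is at most $\varepsilon$ and its size is at most three times the mean. ∎

### A.5 Causal RELAY Attention

Repeating the relay after every token would be too expensive, so we repeat it once per block. The keys inside the current block are usually negligible. We handle them exactly in the few blocks where they may matter.

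> **Algorithm 2: RELAY Attention (causal)**
>
> For each power of two $n<2N$, stage $n$ handles the rows $n/2<i\le\min\{n,N\}$. If $n\le\sqrt N$, compute these rows exactly. Otherwise:
>
> 1. Use $m$ and $L$ from (5). For the angular kernel, let $\bar k$ be the mean of the first $n/2$ keys, and let $h_0=\delta/N$. Hash the stage's queries and all keys up to the end of the stage.
> 2. Split the stage into consecutive blocks of length $b=\lceil n^{1/3}\rceil$, the last possibly shorter. For row $i$, a key $j\le i$ is *recent* if it lies in the block of $i$, and *old* otherwise.
> 3. At the start of each block, update the bucket sums to contain all old keys, and perform the relay. Each query in the block reads the result.
> 4. For the angular kernel, put $w_j=\|K_j-\bar k\|^P$. Call row $i$ *exceptional* if
> $$\sum_{j\text{ recent}}w_j>n^{-1/6}\Big(\delta^P+\sum_{j\text{ old}}w_j\Big).$$
> For an exceptional row, add the exact contributions $S_{ij}(V_j,1)$ of its recent keys. All other rows, including all softmax rows, ignore their recent keys.
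> 5. Normalize as in Algorithm 1.

As before, we use exact computation when $N$ is bounded or $P>c\log N$.

**Proof of Theorem 2.** Take $c$ small enough that $(4\pi)^P\le N^{1/60}$. Fix a stage $n>\sqrt N$. The estimate $\widehat S_{ij}$ depends only on $Q_i$, $K_j$, $\bar k$ and the random choices. The test in step 4 uses only keys up to position $i$. Hence the output is causal.

*Old keys.* The set $J=[i]$ is balanced for $i$. For the angular kernel this follows from Lemma 7. Indeed, $\bar k$ is the mean of at least half of these keys. Since the row is nonzero, some $j\le i$ has $\|y_i-K_j\|\ge\delta$, and so $\rho\ge h_0$. Let $Z=\sum_{j\le i}S_{ij}$. By Lemma 10, the total error on the old keys has $L^2$ norm at most $\varepsilon Z/4$.

*Ignored keys.* For softmax, their total weight is at most $be^P\le(2b/n)e^{2P}Z\le\varepsilon Z/4$.

For the angular kernel, put $Y=\sum_{j\le i}\|y_i-K_j\|^P=i\rho^P$. Lemma 7 gives $\|y_i-\bar k\|\le2\rho$, so Minkowski's inequality gives $\sum_{j\le i}w_j\le3^PY$. Also $\delta^P\le Y$. If row $i$ is not exceptional, then

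$$\sum_{j\text{ recent}}\|y_i-K_j\|^P\le2^P\big(b(2\rho)^P+n^{-1/6}4^PY\big)\le2\cdot8^Pn^{-1/6}\,Y.$$

By (6), the ignored weight is at most $2(4\pi)^Pn^{-1/6}Z\le2N^{-1/15}Z\le\varepsilon Z/4$. Combining the two errors and applying (7) gives $\mathbb E\|\widehat A_i-A_i\|_1^2\le\varepsilon^2$.

*Cost.* There are $O(\log(N/\delta))$ types, and by (A) this is at most $n^{1/20}$. Also $m\le2c_0\log n$, so Lemma 9 applies. Each table therefore uses $O(n+(n/b)\,\mathbb ER^2)=O(n)$ wires and $O(nmd)$ time in expectation.

Each block with an exceptional row multiplies $\delta^P+\sum_{j\text{ old}}w_j$ by at least $1+n^{-1/6}$. This quantity stays between $\delta^P$ and $(n+1)2^P$. The number of such blocks is therefore

$$O\big(n^{1/6}(P\log(2/\delta)+\log n)\big)=O(n^{1/3}).$$

Each needs at most $b^2$ extra wires. Together they add $O(n)$ wires and $O(nd)$ time. Summing over the stages and using (8) completes the proof. ∎

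## B Proofs of Theorems 3 and 4

We first prove the non-causal statements, allowing error up to $1/100$. Section B.4 transfers them to causal attention. An output with no incoming wire has row error one, so every circuit considered here has at least $N/2$ wires. We may therefore assume that $N$ is large.

### B.1 Arbitrary linear circuits

We use Warren's theorem [26] in the form that allows zero signs [27]. If $\ell\ge W$, then $\ell$ real polynomials of degree at most $t$ in $W$ variables realize at most $(8et\ell/W)^W$ sign patterns in $\{-1,0,1\}^\ell$.

**Proof of Theorem 3 (non-causal).** Let $\varepsilon\le1/100$, and set

$$D=\min\{\lfloor P^2/(100\varepsilon)^2\rfloor,\ \lfloor N/2\rfloor\},\qquad r=\lfloor N/(2D)\rfloor.$$

The keys are $r$ copies of each of $\pm e_1,\dots,\pm e_D$, together with fewer than $2D$ copies of $e_{D+1}$. For a sign matrix $s\in\{\pm1\}^{N\times D}$, let $Q_i=(s_i,0)/\sqrt D$.

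Scale the kernel so that orthogonal vectors have weight one. In row $i$, the keys $\pm s_{ia}e_a$ then have weights $w_\pm$. For softmax, $w_\pm=e^{\pm P/\sqrt D}$. For the angular kernel, $w_\pm=(1\pm\alpha)^P$, where $\alpha=\frac2\pi\arcsin D^{-1/2}\ge\frac12D^{-1/2}$. In both cases

$$w_++w_-\ge2,\qquad w_-/w_+\le e^{-P/\sqrt D}\le e^{-100\varepsilon}.$$

In particular, each row sum is at most $2rD(w_++w_-)$.

For a matrix $X$, let $F_{ia}(X)$ be the sum of row $i$ over the copies of $e_a$, minus its sum over the copies of $-e_a$. Then

$$s_{ia}F_{ia}(A)\ge\frac{w_+-w_-}{2D(w_++w_-)}\ge\frac{\tanh(50\varepsilon)}{2D}\ge\frac{20\varepsilon}D.$$

If $\widehat A$ has error at most $\varepsilon$, then $\sum_{i,a}|F_{ia}(\widehat A)-F_{ia}(A)|\le\varepsilon N$. So the sign pattern of $F(\widehat A)$ differs from $s$ in at most $ND/20$ positions. One pattern is this close to at most $2^{ND/2}$ sign matrices. If $W$ wires suffice for every $s$, circuits of that size must therefore realize at least $2^{ND/2}$ patterns.

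If $W>ND$, we are done. Otherwise, pad every circuit to exactly $W$ wires using zero weights. There are at most $(2N+2W)^{2W}$ graphs. For each graph, the $ND$ quantities $F_{ia}(\widehat A)$ are polynomials of degree at most $W$ in the $W$ weights. Warren's theorem gives

$$2^{ND/2}\le(2N+2W)^{2W}(8eND)^W=N^{O(W)}.$$

Hence $W=\Omega(ND/\log N)$. ∎

### B.2 Rows with small overlap need many wires

The next lemma is an approximate form of the classical lower bound for matrices without large rectangles [25]. If rows overlap little, one intermediate node can supply a large share of only a few rows.

**Lemma 11.** *Let $A$ be a nonnegative $N\times N$ matrix with unit row sums. Suppose every entry is at most $\eta$, and $\sum_j\min\{A_{ij},A_{i'j}\}\le\eta$ for all $i\ne i'$. Then every circuit with error at most $1/8$ and cancellation $\chi$ has $\Omega(N/(\eta\chi^3))$ wires.*

*Proof.* Replace the weights by their absolute values. The resulting matrix satisfies $M\ge|\widehat A|$ entrywise, so $\chi\ge7/8$. Call row $i$ *good* if $\|\widehat A_i-A_i\|_1\le1/2$ and $\|M_i\|_1\le4\chi$. By Markov's inequality, at least $N/2$ rows are good. Each good row satisfies

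$$\sum_j\min\{M_{ij},A_{ij}\}\ge1/2. \tag{9}$$

Set $\theta=1/(16\chi)$ and $t=\theta^2/(9\eta)$. We show that the number of wires $W$ is at least $Nt\theta/16$, which proves the lemma. This is immediate if $t<1$, so assume $t\ge1$.

Delete the nodes that compute zero. Every remaining node $g$ computes a nonnegative vector of coefficients on the inputs. Let $v_g$ be this vector scaled to sum to one. Say that row $i$ *claims* $g$ if

$$\sum_j\min\{v_{gj},\,tA_{ij}\}\ge\theta.$$

*Each node is claimed by at most $2/\theta$ rows.* Nonnegative numbers satisfy $\sum_ia_i\le\max_ia_i+\sum_{i<i'}\min\{a_i,a_{i'}\}$. Suppose that $r=\lceil2/\theta\rceil\le3/\theta$ rows claim $g$. Apply this inequality to $a_i=\min\{v_{gj},tA_{ij}\}$ and sum over $j$. We get $2\le r\theta\le1+r^2t\eta/2\le3/2$, a contradiction.

*Each good row needs many wires.* No input is claimed, because $t\eta<\theta$. A good row $i$ claims its own output, because by (9) the relevant sum is at least $1/(8\chi)$. Start at that output, and repeatedly replace each node claimed by $i$ with its predecessors. This gives

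$$M_i=\sum_{g\in G_i}\omega_gv_g,\qquad\omega_g\ge0,\qquad\sum_{g\in G_i}\omega_g\le4\chi.$$

Here each $g\in G_i$ is not claimed by $i$ and has a wire into a node claimed by $i$.

If $\omega_g\ge1/t$, then $\sum_j\min\{\omega_gv_{gj},A_{ij}\}\le\omega_g\sum_j\min\{v_{gj},tA_{ij}\}<\omega_g\theta$. Otherwise this sum is at most $\omega_g<1/t$. The function $x\mapsto\min\{x,A_{ij}\}$ is subadditive on $x\ge0$, so (9) implies

$$1/2\le4\chi\theta+|G_i|/t=1/4+|G_i|/t.$$

Thus at least $t/4$ wires enter nodes claimed by $i$. Counting pairs of a good row and such a wire gives $(N/2)(t/4)\le2W/\theta$. ∎

### B.3 Attention matrices with small overlap

It remains to build an input to which Lemma 11 applies.

**Lemma 12.** *For either similarity and all large $N$, there are unit queries and keys in dimension $O(\log N)$ whose attention matrix satisfies the hypotheses of Lemma 11 with $\eta=12e^{-c\min\{\xi,\log N\}}$.*

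*Proof.* Up to a common factor, $S_{ij}=e^{P\psi(Q_i^\top K_j)}$, where $\psi(t)=t$ or $\psi(t)=\log(1+\frac2\pi\arcsin t)$. In both cases $\psi$ is increasing, $\psi(0)=0$, and $\psi'(0)>0$. So there are absolute constants $\gamma>0$ and $t_0\in(0,1/2]$ with $0.9\gamma t\le\psi(t)\le\gamma t$ on $[0,t_0]$. Set

$$a=\min\{\gamma t_0P,\ \tfrac14\log N\},\qquad t_1=\frac a{\gamma P},\qquad D=\lceil150\log N\rceil.$$

Choose $u_1,\dots,u_N\in\{\pm D^{-1/2}\}^D$ with $u_i^\top u_{i'}\le1/5$ for $i\ne i'$. A random choice works, since each pair fails with probability at most $e^{-D/50}\le N^{-3}$. Draw $z_1,\dots,z_N$ independently and uniformly from the same cube, and let

$$Q_i=(\sqrt{t_1}\,u_i,\ \sqrt{1-t_1},\ 0),\qquad K_j=(\sqrt{t_1}\,z_j,\ 0,\ \sqrt{1-t_1}).$$

The weights are then $f(u_i^\top z_j)$, where $f(t)=e^{P\psi(t_1t)}$. We have $e^{0.9at}\le f(t)\le e^{at}$ on $[0,1]$, and $0\le f\le1$ on $[-1,0]$.

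Let $z$ be uniform on the cube. By symmetry, and since $\cosh x\ge e^{0.45x^2}$ for $|x|\le1/2$,

$$\mathbb Ef(u_i^\top z)\ge\tfrac12\cosh(0.9a/D)^D\ge\tfrac12e^{0.36a^2/D}.$$

For $i\ne i'$ we have $\|u_i+u_{i'}\|^2\le12/5$. Since $\cosh x\le e^{x^2/2}$,

$$\mathbb E\min\{f(u_i^\top z),f(u_{i'}^\top z)\}\le1+\mathbb Ee^{a(u_i+u_{i'})^\top z/2}\le2e^{0.3a^2/D}.$$

The random variables on the left of these two displays lie in $[0,N^{1/4}]$. By Hoeffding's inequality, each of their empirical means over $z_1,\dots,z_N$ deviates by more than $1/4$ with probability at most $2e^{-\sqrt N/8}$. There are at most $N^2$ such means, so we can fix keys for which none does.

Every row sum is now at least $\frac N4e^{0.36a^2/D}$. For any two distinct rows, the sum of the entrywise minima is at most $3Ne^{0.3a^2/D}$. After normalization, the overlaps are at most $12e^{-0.06a^2/D}$. Each entry of $A$ is at most $4N^{-3/4}$, which is smaller still. Finally, $a^2/D=\Omega(\min\{\xi,\log N\})$. ∎

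Lemmas 11 and 12 together prove Theorem 4 without a mask.

### B.4 Lower bounds under a causal mask

Take a non-causal hard input $(Q,K)$ of length $n=\lfloor N/2\rfloor$, with attention matrix $A$. Form a causal input whose keys are $K$ followed by $K$, and whose queries are $K$ followed by $Q$. If $N$ is odd, append one token with query and key $K_1$. For both constructions above, this input has no zero row and satisfies (A) with $\delta=1/2$.

Row $n+i$ of the causal matrix, restricted to the first $n$ columns, equals $\alpha_iA_i$ for some $\alpha_i\in[1/2,1]$. Given a circuit for the causal matrix, delete all inputs except the first $n$ and all outputs except $n+1,\dots,2n$. Divide the weights entering output $n+i$ by $\alpha_i$.

The result is a circuit for $A$ with no more wires than before. Its error and its cancellation grow by a factor of at most $2N/n\le6$. Causal error $\varepsilon\le1/600$ therefore gives non-causal error $6\varepsilon\le1/100$. Applying the non-causal bounds with length $n$ and error $6\varepsilon$ completes the proofs of Theorems 3 and 4. ∎
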